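# Universal Seeds for Entangled Source Simulation: No Need to Embezzle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In entangled source simulation, two parties who cannot communicate convert a shared seed into a target state by local operations and shared randomness. A seed is universal if it serves every target of entanglement rank at most $m$. George, Hsieh and Chitambar used the embezzling states of van Dam and Hayden for this purpose, at a cost of order $\varepsilon^{-1}\log m$ qubits per party for infidelity $\varepsilon$. We ask how small a universal seed can be, given that it need not be returned. We show that the optimal size is $\Theta(\log m\,\log(1/\varepsilon))$ for all $m\ge2$ and $\varepsilon\le1/4$. It equals $(\tfrac12+o(1))\log_2 m\,\log_2(1/\varepsilon)$ when $m\to\infty$ and $\varepsilon\to0$ at any relative speed. The seed we construct is pure, and the converse covers mixed seeds. The same seed achieves trace distance $\varepsilon$, and it exactly produces every state on $\mathbb C^m\otimes\mathbb C^m$ whose least eigenvalue is at least $\varepsilon$. We also determine, up to constant factors, the cost of simulating many independent targets.

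## I. Introduction

Shared randomness can be distributed before its purpose is known. In Wyner's problem of distributed source simulation [1], and in Hayashi's extension to separable states [2], the size of the seed depends on the target but its form does not. Entanglement behaves differently. Without communication, even an unlimited supply of maximally entangled pairs cannot approximate a partially entangled pure state arbitrarily well [3].

George, Hsieh and Chitambar [4] argued that a fully quantum version of Wyner's problem should retain a universal seed. They chose the embezzling states of van Dam and Hayden [5],
$$|\mu(N)\rangle=\frac1{\sqrt{H_N}}\sum_{j=1}^N\frac1{\sqrt j}|j\rangle|j\rangle,\qquad H_N=\sum_{j=1}^N\frac1j .$$
They allowed free shared randomness and let the parties discard whatever remains of the seed. In this model they showed that $\log N$ of order $\varepsilon^{-1}\log m$ suffices for every target of entanglement rank $m$.

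An embezzling state does two things: it serves every target, and it survives its use. The model of [4] requires only the first. This suggests the question we study: *what does universality cost by itself?* We write $U^\varepsilon(m)$ for the least logarithm of the entanglement rank of a single seed that simulates every target of entanglement rank at most $m$ with infidelity at most $\varepsilon$.

**a) Brief Summary of Results.** Our main result (Theorem 1) is a pair of one-shot bounds which imply
$$U^\varepsilon(m)=\left(\tfrac12+o(1)\right)\log m\,\log\tfrac1\varepsilon\qquad(m\to\infty,\ \varepsilon\to0).$$
The dependence on the error is exponentially better than that of embezzling. The converse shows that universality still has a price. A seed tailored to one target needs at most $\log m$ qubits per party, whereas a universal seed needs about $\frac12\log m$ more for each halving of the error.

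The optimal size is unchanged if trace distance replaces infidelity, and sufficiently noisy targets can be produced exactly (Corollary 2). For $k$ independent targets and joint error $\varepsilon\le1/4$, the cost is $\Theta((k+\log\frac1\varepsilon)\log m)$ (Theorem 3).

**b) Contribution in Relation to Previous Work.** The best published bound on $U^\varepsilon(m)$ that we know is the $O(\varepsilon^{-1}\log m)$ of [4], [5]. Further universal embezzling families were studied by Leung and Wang [6] and, with classical communication, by Zanoni, Theurer and Gour [7]. For one fixed target, a catalyst due to Harrow and Shor, reported in [8], uses $O(\varepsilon^{-1/2})$ qubits. Improved embezzlers cannot give our result, because the continuity argument of [5] forces any pure universal catalyst to have $\Omega(\varepsilon^{-1/2}\log m)$ qubits for small $\varepsilon$. That argument does not apply to a seed that is consumed, so a new converse is also needed.

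The reduction of pure-state conversion without communication to Schmidt coefficients is due to Vidal, Jonathan and Nielsen [9] and to George and Chitambar [10]. Our Lemma 6 is a version of it. With classical communication, common resources for a set of targets were studied in [11], and Kim and Lee [12] determined the order of the logarithmic rank of a catalyst shared among many exact conversions. Like [12] and earlier work on catalysis [13], we use complex power sums of Schmidt coefficients. As in [12], our construction discretizes a continuous profile.

In [14], the fidelity between Schmidt vectors is bounded through the total variation distance between their surprisal distributions. Our Lemma 9 is a Hellinger analogue, and its proof adapts an interpolation argument from optimal transport [15]. The use of randomization to turn infidelity into trace distance follows Akibue, Kato and Tani [16].

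**c) Structure of Paper.** Section II fixes notation, and Section III states the results and the ideas behind them. Section IV defines the task and reduces it to Schmidt coefficients. Section V proves achievability and the converse. Section VI treats many targets, and Section VII lists open problems. One saddle-point estimate is proved in the appendix.

## II. Technical Background & Notation

| Notation | Meaning |
|---|---|
| $\mathcal P_m$ | Probability vectors with at most $m$ entries, all positive |
| $\psi_p$ | The pure state $\sum_j\sqrt{p_j}\,\vert j\rangle\vert j\rangle$ |
| $\mathrm{Ent}(\rho)$ | Entanglement rank |
| $\mathcal K(\sigma)$ | States obtainable from the seed $\sigma$ (Definition 4) |
| $Z_p,\ \nu_p$ | Power sum and surprisal distribution of $p$ |

**a) General Notation.** Hilbert spaces are finite dimensional, $\log$ has base two, and $h$ is the binary entropy. All constants, including those implicit in $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

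The *Schmidt vector* of a bipartite vector lists its squared Schmidt coefficients in nonincreasing order. The entanglement rank $\mathrm{Ent}(\rho)$ is the least $N$ such that $\rho$ is a mixture of pure states of Schmidt rank at most $N$.

**b) Distance Measures.** We use $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$ and $\mathrm{TD}(\rho,\tau)=\frac12\|\rho-\tau\|_1$. For nonnegative vectors $a,b$ and nonnegative integrable functions $f,f'$, put
$$d(a,b)=\big\|\sqrt{a^\downarrow}-\sqrt{b^\downarrow}\big\|_2,\qquad d_H(f,f')=\big\|\sqrt f-\sqrt{f'}\big\|_{L^2}.$$
Here $\downarrow$ sorts a vector and pads it with zeros. Note that $d_H(f,f')^2\le\|f-f'\|_1$.

Mirsky's inequality [17] states that the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Thus bipartite vectors $\phi,\phi'$ with Schmidt vectors $a,b$ satisfy $d(a,b)\le\|\phi-\phi'\|$.

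**c) Power Sums and Surprisal.** For a probability vector $p$ and $s\in\mathbb C$, let
$$Z_p(s)=\sum_jp_j^s,\qquad \nu_p=\sum_jp_j\,\delta_{-\ln p_j}.$$
Under tensor products, power sums multiply and surprisal distributions convolve.

## III. Main Results and Summary of Technical Barriers

### A. The Size of a Universal Seed

**Theorem 1.** There is a constant $c$ such that, for all integers $m\ge2$ and all $\varepsilon\in(0,1)$,
$$\tfrac12\log m\,\log\tfrac1\varepsilon-10\log\tfrac m\varepsilon\ \le\ U^\varepsilon(m)\ \le\ \tfrac12\big(\log m+c\log\log 4m\big)\big(\log\tfrac1\varepsilon+c\log\log\tfrac4\varepsilon\big).$$
The upper bound is achieved by a pure seed. In particular, $U^\varepsilon(m)/(\log m\log\frac1\varepsilon)\to\frac12$ as $\min\{m,1/\varepsilon\}\to\infty$. Moreover, $U^\varepsilon(m)=\Theta(\log m\log\frac1\varepsilon)$ uniformly for $m\ge2$ and $\varepsilon\le1/4$.

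*Proof.* The two bounds are Lemmas 8 and 13. For the last claim, write $U=U^\varepsilon(m)$. Proposition 7 gives $U\ge\frac12\log m\ge\frac12$ and $\log\frac1\varepsilon\le3U+6\le15U$. Hence $\log\frac m\varepsilon\le17U$, and the lower bound yields $\frac12\log m\log\frac1\varepsilon\le171U$. ∎

**a) Technical Difficulties.** A pure seed produces $\psi_p$ when its Schmidt vector is close to $p\otimes\gamma$, where $\gamma$ describes the discarded systems. Its surprisal distribution must therefore be approximately divisible, under convolution, by every $\nu_p$. The obstructions to division are the complex zeros of $Z_p$. As $p$ ranges over $\mathcal P_m$, these zeros avoid a sector of half-angle about $\pi/\ln m$ and cover the boundary of a slightly wider one.

Near $s=1$, the substitution $s\approx1-z/\ln m$ turns this sector into the strip $|\operatorname{Im}z|\le\pi$. Both directions of the proof use the function
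$$B_n(z)=(1+e^{z/2})^{2n},\qquad\text{for which}\qquad |B_n(\theta\pm\mathrm i\pi)|=(1+e^\theta)^n=\sqrt{B_n(2\theta)}.\tag{1}$$
Here $n>0$ is real and we take the principal power, which is analytic and nonzero for $|\operatorname{Im}z|<2\pi$.

For the converse, the Cauchy–Schwarz inequality shows that the power sum of any universal seed, divided by $\varepsilon$, approximately satisfies (1) as an inequality. The maximum principle then bounds it by $B_n$, with $n\approx\log\mathrm{Ent}(\sigma)/\log m$. The constant $\frac12$ comes from $B_n(0)=4^n$.

For achievability, we build the seed from $B_n$ and divide by $Z_p$ inside a contour integral. We must show that the quotient is nonnegative, and we must pass from densities to states without losing a square root in the error.

### B. Extensions and Variations

**Corollary 2.** The quantity $U^\varepsilon(m)$ is unchanged if the requirement $F\ge1-\varepsilon$ is replaced by $\mathrm{TD}\le\varepsilon$. Furthermore, the seed of Theorem 1 exactly produces, by local operations and shared randomness, every state $\rho\ge\varepsilon\mathbb 1$ on $\mathbb C^m\otimes\mathbb C^m$.

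This follows from Proposition 5. Next, let $U_k^\varepsilon(m)$ be the cost of a seed that simulates every product $\rho_1\otimes\dots\otimes\rho_k$ with $\mathrm{Ent}(\rho_j)\le m$, with joint infidelity at most $\varepsilon$.

**Theorem 3.** Uniformly for $k\ge1$, $m\ge2$ and $\varepsilon\le1/4$,
$$U_k^\varepsilon(m)=\Theta\big((k+\log\tfrac1\varepsilon)\log m\big).$$

Thus a seed of $O(\log m)$ qubits per copy, chosen before the source is known, simulates $k$ copies of any source of entanglement rank at most $m$ with error $4^{-k}$.

## IV. Operational Quantities for Universal Source Simulation

Both parties learn a description of the target after the seed has been distributed. Their operations may depend on the target, but the seed may not.

**Definition 4.** For a bipartite state $\sigma$, let $\mathcal K(\sigma)$ consist of all convex combinations of states $(\Phi\otimes\Psi)(\sigma)$, where $\Phi,\Psi$ are local channels. We say that $\sigma$ *$\varepsilon$-simulates* $\rho$ if $F(\rho,\tau)\ge1-\varepsilon$ for some $\tau\in\mathcal K(\sigma)$. It is *$(m,\varepsilon)$-universal* if it $\varepsilon$-simulates every $\rho$ with $\mathrm{Ent}(\rho)\le m$. We set
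$$U^\varepsilon(m)=\min\{\log\mathrm{Ent}(\sigma):\sigma\text{ is }(m,\varepsilon)\text{-universal}\}.$$

**Proposition 5.** The following are equivalent.

1. The seed $\sigma$ is $(m,\varepsilon)$-universal.
2. The seed $\sigma$ $\varepsilon$-simulates $\psi_p$ for every $p\in\mathcal P_m$.
3. Every $\rho$ with $\mathrm{Ent}(\rho)\le m$ is within trace distance $\varepsilon$ of $\mathcal K(\sigma)$.

When they hold, $\mathcal K(\sigma)$ contains every state $\rho\ge\varepsilon\mathbb 1$ on $\mathbb C^m\otimes\mathbb C^m$.

*Proof.* Item 1 implies Item 2 by definition. Item 3 implies Item 2 because $1-F(\psi,\tau)\le\mathrm{TD}(\psi,\tau)$ for pure $\psi$.

Assume Item 2. Every target is a mixture of local isometric images of states $\psi_p$, so joint concavity of $\sqrt F$ gives Item 1.

By the same decomposition, it suffices to prove Item 3 on $\mathbb C^m\otimes\mathbb C^m$, where the obtainable states form a compact convex set. Given $0\le G\le\mathbb 1$, simulate a top eigenvector of $G$. The output $\tau$ satisfies
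$$\operatorname{Tr}G\tau\ge(1-\varepsilon)\|G\|_\infty\ge\operatorname{Tr}G\rho-\varepsilon.\tag{2}$$
The minimax theorem gives $\min_\tau\max_G\operatorname{Tr}G(\rho-\tau)\le\varepsilon$, which is Item 3.

Finally, suppose that $\rho\ge\varepsilon\mathbb 1$ is not obtainable. Then some Hermitian $G$ has $\operatorname{Tr}G\rho>\operatorname{Tr}G\tau$ for all obtainable $\tau$. Shift and scale $G$ so that $0\le G\le\mathbb 1$ and $G$ has a null vector. Since $\rho$ has weight at least $\varepsilon$ on that vector, $\operatorname{Tr}G\rho\le(1-\varepsilon)\|G\|_\infty$. This contradicts (2). ∎

**Lemma 6.** Let $\sigma=\sum_x\omega_x|\phi_x\rangle\langle\phi_x|$, where the Schmidt vector $a^x$ of each unit vector $\phi_x$ has at most $N$ nonzero entries. If $\sigma$ $\varepsilon$-simulates $\psi_p$, then there are subnormalized nonnegative vectors $\gamma^x$, each with at most $N$ nonzero entries, such that
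$$\sum_x\omega_x\,d(a^x,p\otimes\gamma^x)^2\le\varepsilon.$$

*Proof.* Fidelity with a pure state is linear, so a single product channel attains fidelity at least $1-\varepsilon$. Dilate it to local isometries. Let $\Omega_x$ be the image of $\phi_x$, and put $\chi_x=(\langle\psi_p|\otimes\mathbb 1)\Omega_x$. Then
$$\sum_x\omega_x\|\Omega_x-\psi_p\otimes\chi_x\|^2=1-\sum_x\omega_x\|\chi_x\|^2\le\varepsilon.$$
Mirsky's inequality gives the bound with $\gamma^x$ the Schmidt vector of $\chi_x$.

Now delete all but the $N$ largest entries of $\gamma^x$. This preserves the first $N$ entries of $(p\otimes\gamma^x)^\downarrow$ and does not increase the later ones, where $a^x$ vanishes. The distance therefore does not increase. ∎

We record two elementary consequences. The second shows that the order $\varepsilon^{-1}\log m$ in [4] is correct for the family $\mu(N)$ when $m$ is large, even though the seed is consumed.

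**Proposition 7.** Let $m\ge2$, and let $\sigma$ be $(m,\varepsilon)$-universal with $\mathrm{Ent}(\sigma)=N$.

1. We have $N\ge(1-\varepsilon)m$ and $N^3\ge1/(48\varepsilon)$.
2. If $\sigma=\mu(N)$ and $\varepsilon\le1/2$, then $1+\ln N\ge(\ln m-5)/\varepsilon$.

*Proof.* Every state in $\mathcal K(\sigma)$ has entanglement rank at most $N$. Its fidelity with a maximally entangled state of rank $m$ is therefore at most $N/m$. This gives the first bound.

For the second, take $p\propto(1,r^2)$ with $r\in(0,1)$, and let $a=a^x$. The vector $b=(p\otimes\gamma^x)^\downarrow$ has an entry $b_j=r^2b_1$, so $|\sqrt{a_j}-r\sqrt{a_1}|\le2d(a,b)$. Since $a_1\ge1/N$, the squared distance from $r$ to the set $\{\sqrt{a_j/a_1}\}_{j\ge1}$ is at most $4Nd(a,b)^2$. This set contains $0$ and $1$ and cuts $[0,1]$ into at most $N$ intervals. The squared distance therefore has mean at least $1/(12N^2)$ for uniform $r$. Averaging over $x$ and $r$ and using Lemma 6 gives $4N\varepsilon\ge1/(12N^2)$.

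For Item 2, take $p$ uniform on $m$ points, so that $b_1=\dots=b_m$. Put $N'=\min\{N,m\}\ge m/2$. Minimizing over the common value gives
$$\varepsilon\ge\sum_{j\le m}a_j-\frac1m\Big(\sum_{j\le m}\sqrt{a_j}\Big)^2\ge\frac{H_{N'}-4}{H_N}.$$
Now use $H_{N'}\ge\ln m-1$ and $H_N\le1+\ln N$. ∎

## V. Derivation of the One-Shot Rate

### A. Achievability

**Lemma 8.** For all $m\ge2$ and $\varepsilon\in(0,1)$, there is a pure $(m,\varepsilon)$-universal seed whose Schmidt rank $N$ satisfies
$$\log N\le\tfrac12\big(\log m+c\log\log4m\big)\big(\log\tfrac1\varepsilon+c\log\log\tfrac4\varepsilon\big).$$

The proof has three steps. We reduce the problem to approximate division of densities, find a region where $Z_p$ has no zeros, and carry out the division in that region.

#### 1) From Densities to States

**Lemma 9.** Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/40$, and let $w$ be a probability density on $[0,T]$. There is a pure state of Schmidt rank $\lceil e^T/\delta^2\rceil$, depending only on $w$, $T$ and $\delta$, with the following property. It $\varepsilon$-simulates $\psi_p$ whenever some integrable $g\ge0$ on $[0,\infty)$ satisfies $d_H(w,\nu_p*g)^2\le\delta$.

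*Proof.* Let $\kappa(X)=\frac12e^{-X/2}$ for $X>0$, and let it vanish elsewhere. For a nonzero integrable $f\ge0$ on $[0,\infty)$, define
$$R_f(X)=\int_{-\infty}^Xe^Y(\kappa*f)(Y)\,dY=\int_{Y<X} f(Y)e^{Y/2}\big(e^{X/2}-e^{Y/2}\big)\,dY.\tag{3}$$
This function is continuously differentiable, vanishes for $X\le0$, tends to infinity, and has positive derivative wherever it is positive. For $t>0$, put $a_f(t)=e^{-X}$, where $R_f(X)=t$.

We regard $a_f$ as a Schmidt vector with a continuous index. It is decreasing, is at most one, and has integral $\int f$. A change of variables gives $R_{\nu_p*g}(X)=\sum_jR_g(X+\ln p_j)$. Hence $a_{\nu_p*g}$ is the decreasing rearrangement of $(j,t)\mapsto p_ja_g(t)$.

We first prove that
$$d_H(a_f,a_{f'})\le\pi\,d_H(f,f').\tag{4}$$
Let $f_\tau=(1-\tau)f+\tau f'$, and let $X_\tau(t)$ solve $R_{f_\tau}(X)=t$. By (3), $|R_f-R_{f'}|\le2e^X(\kappa*|f-f'|)$. Implicit differentiation therefore gives
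$$|\partial_\tau X_\tau|\le2\,\frac{\kappa*|f-f'|}{\kappa*f_\tau}(X_\tau).$$
For $0<\tau<1$, substitute $dt=e^X(\kappa*f_\tau)\,dX$ and apply the Cauchy–Schwarz inequality twice:
$$\int\big(\partial_\tau\sqrt{a_{f_\tau}}\big)^2dt\le\int\frac{(\kappa*|f-f'|)^2}{\kappa*f_\tau}\le\int\frac{(f-f')^2}{f_\tau}\le\frac{d_H(f,f')^2}{\tau(1-\tau)}.$$
The last step uses $(\sqrt f+\sqrt{f'})^2\le f_\tau/(\tau(1-\tau))$. Minkowski's inequality and $\int_0^1(\tau(1-\tau))^{-1/2}d\tau=\pi$ now give (4).

Next we discretize. Let $N=\lceil e^T/\delta^2\rceil$ and $a_j=\delta\,a_w(j\delta)$ for $1\le j\le N$. The seed is $\psi_{a/\|a\|_1}$. By (3), $R_w(X)\le e^{(X+T)/2}$, so $a_w(t)\le e^T/t^2$. Consequently
$$\|a\|_1\ge\int_\delta^{N\delta}a_w\ge1-2\delta.$$
Thus the step function with heights $a_j/\delta$ and widths $\delta$ lies below $a_w$ and misses at most $2\delta$ of its mass.

Similarly, put $\gamma_j=\delta\,a_g(j\delta)$, retaining finitely many entries but enough to miss at most $2\delta$ of the mass of $a_g$. Rearrangement preserves order and integrals. The step function of $(p\otimes\gamma)^\downarrow$ therefore lies below $a_{\nu_p*g}$ and misses at most $2\delta$ of its mass. By (4) and the triangle inequality,
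$$d(a,p\otimes\gamma)\le(2\sqrt2+\pi)\sqrt\delta\le6\sqrt\delta.$$

The squared cosine of the angle between $\sqrt a$ and $\sqrt{(p\otimes\gamma)^\downarrow}$ is thus at least $1-36\delta/(1-2\delta)\ge1-\varepsilon$. Each party relabels its Schmidt basis to match the ordering of $p\otimes\gamma$, and then discards the register that indexes $\gamma$. ∎

#### 2) A Zero-Free Sector

From now on, $\lambda=\ln m+2$.

**Lemma 10.** For $q\in\mathcal P_m$ and real $t$, we have $|Z_q(1+\mathrm it)|\ge1-\lambda|t|/\pi$.

*Proof.* We may assume $\lambda|t|\le\pi$. Put $Y_j=-\ln q_j\ge0$. Since the cosine is 1-Lipschitz,
$$|Z_q(1+\mathrm it)|\ge\sum_jq_j\cos\big(t(Y_j-\tfrac12\ln m)\big)\ge\cos\big(\tfrac12t\ln m\big)-|t|\sum_jq_j(Y_j-\ln m)_+ .$$
The first term is at least $1-|t|\ln m/\pi$. Each summand in the last sum is at most $1/(em)$, and $1/e\le2/\pi$. ∎

#### 3) The Seed Profile

Fix real numbers $n,x_0$ with $K\le x_0\le n/4$, where $K\ge1$ is the constant of Lemma 11 below. For $x\in J=[x_0,n-x_0]$, define
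$$\theta_x=\ln\frac x{n-x},\qquad E(x)=\min_{\theta\in\mathbb R}(1+e^\theta)^ne^{-\theta x}=2^{nh(x/n)}.$$
The minimum is attained at $\theta_x$. Put
$$E_0=E(x_0)=\min_JE,\qquad\theta_*=\theta_{n-x_0}\in[1,\ln n],\qquad\ell=\big(1+\tfrac1n\big)\lambda+2\theta_*+1.$$

We measure surprisal in units of $\ell$. For $p\in\mathcal P_m$, let $y_j=-\ell^{-1}\ln p_j$ and $\nu=\sum_jp_j\delta_{y_j}$, and set
$$M(z)=\sum_jp_je^{zy_j}=Z_p(1-z/\ell).$$
On the rectangle $\mathcal R=\{\theta+\mathrm it:|\theta|\le2\theta_*+1,\ |t|\le\pi\}$, we claim that
$$|M(\theta+\mathrm it)|\ge\Big(1-\frac n{n+1}\frac{|t|}\pi\Big)M(\theta),\qquad|(\ln M)'(\theta)|\le1.\tag{5}$$

To see this, put $q_j=p_j^{1-\theta/\ell}/M(\theta)$. Then $|M(\theta+\mathrm it)|=M(\theta)\,|Z_q(1-\mathrm it/(\ell-\theta))|$. Since $\ell-\theta\ge(1+1/n)\lambda$, Lemma 10 gives the first bound. For the second, $\ln M$ is convex and nondecreasing. For $\theta\ge0$ we have $M(\theta)\ge1$, and so
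$$(\ln M)'(\theta)=\frac{-\sum_jq_j\ln q_j-\ln M(\theta)}{\ell-\theta}\le\frac{\ln m}\lambda\le1.$$

For real $x$ and $|\theta|\le\theta_*$, define the real number
$$I(x,\theta)=\frac1{2\pi\mathrm i}\int_{\theta-\mathrm i\pi}^{\theta+\mathrm i\pi}\frac{B_n(z)e^{-zx}}{M(z)}\,dz.$$
Let $g(x)=I(x,\theta_x)$ on $J$, and let $g=0$ elsewhere. Let $w$ be the function $g$ obtained for $p=(1)$, that is, for $M\equiv1$. Then $w$ does not depend on the target and will describe the seed, while $g$ describes the discarded systems. The following lemma, proved in the appendix, shows that both are nonnegative.

**Lemma 11.** If the absolute constant $K$ is large enough, the following hold for all $p\in\mathcal P_m$ and $x\in J$.

1. There is a path $\Gamma_x\subset\mathcal R$ from $\theta_x-\mathrm i\pi$ to $\theta_x+\mathrm i\pi$ of length at most $2\pi+2\theta_*$. On it, $\operatorname{Re}z$ lies between $\theta_x$ and $2\theta_x$, and $|B_n(z)e^{-zx}|\le E(x)^2$.
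2. With $v=x(n-x)/n$,
$$\frac12\le\frac{\sqrt{\pi v}\,M(2\theta_x)\,g(x)}{E(x)^2}\le2.$$

Up to factors polynomial in $n$, the profile $w(x)$ is therefore the squared binomial coefficient $\binom nx^2$.

**Lemma 12.** There is a constant $c_1$ such that, for every $p\in\mathcal P_m$,
$$d_H(w,\nu*g)^2\le n^{c_1}\,4^{-n(1-h(x_0/n))}\int w.$$

*Proof.* Write $\lesssim$ for an inequality up to an absolute power of $n$. By (5) and $M(0)=1$, both $|M|$ and $1/|M|$ are $\lesssim1$ on $\mathcal R$. Lemma 11 then gives $E^2\lesssim g\lesssim E^2$ on $J$, and likewise for $w$.

*Inside $J$.* For $x\in J$, the definition of $M$ gives the exact identity
$$w(x)=\sum_jp_j\,I(x-y_j,\theta_x).\tag{6}$$
Fix $j$, and put $x'=x-y_j$ and $x''=\max\{x',x_0\}$. We move the contour of $I(x',\theta_x)$ to $\operatorname{Re}z=\theta_{x''}\le\theta_x$.

By (1), the numerator of the integrand has modulus $(1+e^\theta)^ne^{-\theta x'}$ on the two horizontal segments. This is nondecreasing for $\theta\ge\theta_{x''}$, since its logarithmic derivative is at least $x''-x'\ge0$. Its value at $\theta_x$ is $E(x)e^{\theta_xy_j}$. Hence
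$$|I(x',\theta_x)-I(x',\theta_{x''})|\lesssim E(x)e^{\theta_xy_j}.$$

If $x'\ge x_0$, then $I(x',\theta_{x''})=g(x')$. If $x'<x_0$, then $g(x')=0$, and we evaluate $I(x',\theta_{x_0})$ along $\Gamma_{x_0}$. On that path $\operatorname{Re}z\le0$, so $|e^{-zx'}|\le|e^{-zx_0}|$. Therefore $|I(x',\theta_{x_0})|\lesssim E_0^2$.

Summing over $j$ in (6) gives
$$|w(x)-(\nu*g)(x)|\lesssim E(x)M(\theta_x)+E_0^2\lesssim E_0E(x).$$
It follows that
$$\int_J\big(\sqrt w-\sqrt{\nu*g}\big)^2\le\int_J\frac{(w-\nu*g)^2}{w}\lesssim E_0^2.$$

*Outside $J$.* Both functions vanish to the left of $J$. Taking $\theta=\theta_*$ in the definition of $E$ shows that $g(x)\lesssim E_0^2e^{-2\theta_*(x-n+x_0)}$ for all real $x$. Hence
$$\int_{n-x_0}^\infty\nu*g\lesssim\frac{E_0^2M(2\theta_*)}{2\theta_*}\lesssim E_0^2.$$

*Normalization.* Since $|(\ln E)'(x)|=|\theta_x|\le\ln n$, we have $E(x)\ge2^n/n$ for $|x-n/2|\le1$. Thus $4^n\lesssim\int w$. As $E_0^2=4^{nh(x_0/n)}$, the lemma follows. ∎

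*Proof of Lemma 8.* Put $\delta=\varepsilon/40$ and $\eta=1/(8\lambda)$, so that $h(\eta)<1/2$. Choose
$$n=\frac{\frac12\log\frac1\delta+c_2\log\log\frac1\delta}{1-h(\eta)},\qquad x_0=\max\{K,\eta n\}.$$
We have $nh(x_0/n)\le nh(\eta)+K\log(en)$ and $n\le(1+2c_2)\log\frac1\delta$. The factor multiplying $\int w$ in Lemma 12 is therefore at most
$$n^{c_1}(en)^{2K}\big(\log\tfrac1\delta\big)^{-2c_2}\,\delta.$$
Since $\log\frac1\delta>5$, a sufficiently large absolute $c_2$ makes this at most $\delta$. It also ensures $n\ge4K$, and hence $x_0\le n/4$.

Divide $w$ and $g$ by $\int w$, and change variables to $X=\ell x$. Lemma 9 applies to every $p\in\mathcal P_m$, with $T=n\ell$. By Proposition 5, the resulting seed is $(m,\varepsilon)$-universal.

Finally, $\theta_*\le\ln(8\lambda)$ and $h(\eta)=O(\lambda^{-1}\ln\lambda)$. Thus
$$T\le(n+1)\big(\lambda+2\ln(8\lambda)+1\big)\le\big(\ln m+O(\ln\lambda)\big)\big(\tfrac12\log\tfrac1\delta+O(\log\log\tfrac1\delta)\big).$$
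The bound $\log N\le T/\ln2+2\log\frac1\delta+1$ completes the proof. ∎

### B. Converse

The converse needs only a one-parameter family of targets: superpositions of a product state and a maximally entangled state of rank $m-1$.

**Lemma 13.** Every $(m,\varepsilon)$-universal seed $\sigma$, pure or mixed, satisfies
$$\log\mathrm{Ent}(\sigma)\ge\tfrac12\log m\,\log\tfrac1\varepsilon-10\log\tfrac m\varepsilon.$$

*Proof.* The claim is trivial unless $\log m>20$ and $\log\frac1\varepsilon>20$, so assume both. Let $N=\mathrm{Ent}(\sigma)$, and fix a decomposition of $\sigma$ as in Lemma 6. Put
$$L=\ln(m-1),\qquad D=mN,\qquad n_0=L^{-1}\ln(D/\varepsilon).$$
Write $\sum'$ for the weighted sum $\sum_x\omega_x\sum_{j=1}^D$, and suppress the indices $x,j$.

*Step 1: the power sum of the seed.* Let $\tilde a^x_j=\max\{a_j^x,\varepsilon/D\}$. Define
$$W(z)=\sum{}'\,\tilde a^{\,1-z/L},\qquad V(\theta)=\max\{1,e^{n_0\theta}\}.$$
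The function $W$ is entire. Since $\varepsilon/D\le\tilde a\le1$,
$$1\le W(0)\le2,\qquad|W(\theta+\mathrm it)|\le W(\theta)\le2V(\theta).\tag{7}$$

*Step 2: a boundary estimate.* Consider the trapezoid
$$\mathcal T=\{\theta+\mathrm it:|\theta|\le L/2,\ |t|\le\pi(1-\theta/L)\}.$$
Let $z=\theta+\mathrm it$ lie on one of its slanted sides. Put $s=1-z/L$ and $\alpha=\operatorname{Re}s\in[\frac12,\frac32]$. Then $\operatorname{Im}s=\pm\pi\alpha/L$ and $|s|\le2$.

Choose the target
$$p\propto(1,e^{-L/\alpha},\dots,e^{-L/\alpha})$$
with $m$ entries. Since $1+(m-1)e^{-Ls/\alpha}=0$, we have $Z_p(s)=0$.

Lemma 6 supplies subnormalized vectors $b^x=(p\otimes\gamma^x)^\downarrow$ with at most $D$ nonzero entries. They satisfy $\sum'b^s=0$, with the convention $0^s=0$. Put $u=\sqrt{\tilde a}$ and $\Delta=|\sqrt{\tilde a}-\sqrt b|\le1$. As $\sum'(\sqrt{\tilde a}-\sqrt a)^2\le\varepsilon$, the triangle inequality gives $\sum'\Delta^2\le4\varepsilon$.

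Integrating the derivative of $u\mapsto u^{2s}$ gives
$$|\tilde a^s-b^s|\le4\Delta(u+\Delta)^{2\alpha-1}\le16\Delta u^{2\alpha-1}+16\Delta^2V(\theta).$$
The first term on the right covers the case $\Delta\le u$. In the other case, $\Delta^2\in[\varepsilon/D,1]$, so $\Delta^{2\alpha-2}\le V(\theta)$.

Now sum and apply the Cauchy–Schwarz inequality. Since $\sum'u^{4\alpha-2}=W(2\theta)$, we obtain
$$|W(z)|\le32\sqrt{\varepsilon W(2\theta)}+64\,\varepsilon V(\theta)\tag{8}$$
on both slanted sides.

*Step 3: the comparison function.* Set
$$\beta=2L^{-1}\ln\tfrac1\varepsilon,\qquad n=n_0+2\beta,\qquad\widetilde B(z)=e^{-\beta z}B_n(z).$$
For real $\theta$,
$$\min\Big\{\widetilde B(\theta),\sqrt{\widetilde B(2\theta)}\Big\}\ge e^{\beta|\theta|}V(\theta).\tag{9}$$
The function $\widetilde B$ is analytic and nonzero on $\mathcal T$. There we also have
$$\cos(t/2)\ge\sin\frac{\pi\theta}{2L}\ge-\frac\pi L\cosh(\theta/2).$$
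Hence $|1+e^{z/2}|^2\ge(1-\pi/L)(1+e^\theta)$. With $\varrho=(1-\pi/L)^n$, this gives
$$|\widetilde B(z)|\ge\varrho\sqrt{\widetilde B(2\theta)}\qquad(z\in\mathcal T).\tag{10}$$

*Step 4: the maximum principle.* Let
$$S=\sup_{\theta\in\mathbb R}\frac{W(\theta)}{\varepsilon\widetilde B(\theta)},$$
which is finite by (7) and (9). For $|\theta|\ge L/2$ the ratio is at most $2$, because $e^{\beta|\theta|}\ge1/\varepsilon$. For the same reason, and by (10), $|W/(\varepsilon\widetilde B)|\le2/\varrho$ on the vertical sides of $\mathcal T$.

On the slanted sides, insert $W(2\theta)\le\varepsilon S\widetilde B(2\theta)$ into (8). By (9) and (10), the modulus of the ratio is at most $(32\sqrt S+64)/\varrho$. The maximum modulus principle extends this bound to $[-L/2,L/2]$, so
$$S\le(32\sqrt S+64)/\varrho.$$
Since $\varrho\le1$, this implies $\sqrt S\le34/\varrho$.

Evaluating the ratio at $\theta=0$ gives $4^{-n}/\varepsilon\le S\le34^2/\varrho^2$. Using $1-\pi/L\ge4^{-\pi/L}$, we get
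$$\log\tfrac1\varepsilon\le11+2n(1+2\pi/L).$$
Therefore
$$\log(mN)+5\log\tfrac1\varepsilon=\frac{nL}{\ln2}\ge\tfrac12\big(\log\tfrac1\varepsilon-11\big)\frac{L-2\pi}{\ln2}\ge\tfrac12\big(\log\tfrac1\varepsilon-11\big)(\log m-10).$$
Expanding the last product proves the lemma. ∎

## VI. Extending to Many Targets

A product of $k$ targets can have entanglement rank $m^k$, so Theorem 1 alone gives a cost of order $k\log m\log\frac1\varepsilon$. To do better, we apply rejection sampling to surprisal distributions. Repeated trials on shared entanglement also underlie quantum correlated sampling [18]. For $k=1$, the argument below is a short proof of the order of the upper bound in Theorem 1, without the sharp constant.

*Proof of Theorem 3. Achievability.* By joint concavity of $\sqrt F$, it suffices to treat $\psi_p$ with $p=p^1\otimes\dots\otimes p^k$ and each $p^j\in\mathcal P_m$. Let $f$ be the exponential density with mean $\Lambda=\log m\ge1$. For $q\in\mathcal P_m$,
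$$\nu_q*f\le Z_q(1-1/\Lambda)\,f\le m^{1/\Lambda}f=2f.$$
Hence $f=\frac12\nu_q*f+\frac12f_q$ for some probability density $f_q$. Call the first term a success.

Expand the convolution power $f^{*n}$ one factor at a time. In a term that has had $j<k$ successes, split the next factor using $q=p^{j+1}$. After $k$ successes, leave the remaining factors unchanged. This yields $f^{*n}=\nu_p*g+f_{\rm fail}$, where $g$ and $f_{\rm fail}$ are nonnegative functions on $[0,\infty)$ and
$$\int f_{\rm fail}=\Pr[\mathrm{Bin}(n,\tfrac12)<k]\le2^k(3/4)^n.$$

Let $\delta=\varepsilon/40$, $n=\lceil3(k+\log\frac2\delta)\rceil$ and $T=2\Lambda\ln(2^{n+2}/\delta)$. Then $\int f_{\rm fail}\le\delta/2$. By Markov's inequality, $f^{*n}$ has mass at most $2^ne^{-T/(2\Lambda)}=\delta/4$ beyond $T$.

Let $w$ be $f^{*n}$ conditioned on $[0,T]$. Then $d_H(w,\nu_p*g)^2\le\|w-\nu_p*g\|_1\le\delta$. Lemma 9 gives a seed of $O((k+\log\frac1\varepsilon)\log m)$ qubits per party.

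*Converse.* Taking all but one target to be product states shows that $U_k^\varepsilon(m)\ge U^\varepsilon(m)$, which is $\Omega(\log m\log\frac1\varepsilon)$ by Theorem 1. Taking all targets maximally entangled shows that $U_k^\varepsilon(m)\ge\log((1-\varepsilon)m^k)\ge\frac k2\log m$. ∎

## VII. Conclusion and Open Problems

We have determined the size of a universal seed for bipartite source simulation without communication. The answer holds up to constant factors for all $m\ge2$ and $\varepsilon\le1/4$, and its leading constant is $\frac12$ when $m$ and $1/\varepsilon$ are both large. The polynomial dependence of embezzling on $1/\varepsilon$ comes from returning the seed. Universality alone requires only a logarithmic dependence.

Three questions remain. First, our bounds do not determine the coefficient of $\log\frac1\varepsilon$ for a fixed $m$, and we do not know whether the double logarithms in Theorem 1 are necessary. Second, we have not bounded the circuit size of the local operations. Third, both proofs rely on the Schmidt decomposition. It would be interesting to know whether consuming the seed gives a similar saving for three or more parties.

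## Appendix: The Saddle-Point Estimate

*Proof of Lemma 11.* The substitution $z\mapsto-z$ exchanges $x$ with $n-x$ and replaces $M(z)$ by $M(-z)$. This preserves (5), which is the only estimate on $M$ that we use. We may therefore assume $x\le n/2$. Then $r=x/(n-x)\le1$ and $x/2\le v\le x$.

Write $z=2\theta_x+2\zeta$ with $\zeta=\xi+\mathrm i\phi$, and put $u=e^{z/2}=re^\zeta$. Define
$$G(\zeta)=\Big(\frac{1+u}{1+r}\Big)^{2n}e^{-2x\zeta}=\frac{B_n(z)e^{-zx}}{E(x)^2},\qquad Q(\zeta)=\frac{M(2\theta_x)}{M(z)}.$$
For any path in $\mathcal R$ with the prescribed endpoints,
$$g(x)=\frac{E(x)^2}{M(2\theta_x)}\cdot\frac1{\pi\mathrm i}\int GQ\,d\zeta.\tag{11}$$
By (5),
$$|Q(\zeta)|\le e^{2|\xi|}\min\big\{(1-2|\phi|/\pi)^{-1},\,n+1\big\}.\tag{12}$$

*The path.* In the $u$-plane, take the arc from $-\mathrm i\sqrt r$ through $r$ to $\mathrm i\sqrt r$ on the circle with diameter $[-1,r]$. Let $\Gamma_x$ be its image in the $z$-plane. Writing $a=\operatorname{Re}u\in[0,r]$, we have on this arc
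$$|u|^2=r-(1-r)a,\qquad|1+u|^2=(1+r)(1+a).$$
On the upper half, as $a$ decreases from $r$ to $0$, the coordinate $\xi$ moves monotonically from $0$ to $|\theta_x|/2$, and $\phi$ increases from $0$ to $\pi/2$. This proves the claims about the position and length of $\Gamma_x$.

Since $\cos\phi=(a/r)e^{-\xi}$, we have $1-\cos\phi\le(1-a/r)+\xi$. Together with $nr/(1+r)=x$, this gives
$$|G|=\Big(1-\frac{r-a}{1+r}\Big)^ne^{-2x\xi}\le e^{-x(1-a/r)-2x\xi}\le e^{-x(1-\cos\phi)-x\xi}.\tag{13}$$
In particular $|G|\le1$, which proves Item 1.

*Away from the saddle.* If $a\ge r/2$, then $\pi/2-|\phi|\ge\cos\phi\ge e^{-\xi}/2$. If $a<r/2$, then $e^{2\xi}\ge1/(2r)\ge n/(4x)$. In either case, (12) gives $|Q|\le8xe^{4\xi}$.

Put $\phi_0=x^{-2/5}$. On the upper half of the path, $|d\zeta|\le d\xi+d\phi$, and the lower half is symmetric. For $x\ge5$, (13) shows that the part with $|\phi|\ge\phi_0$ contributes at most
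$$16x\,e^{-x(1-\cos\phi_0)}\int e^{-(x-4)\xi}(d\xi+d\phi)=O\big(xe^{-x^{1/5}/3}\big).$$

*Near the saddle.* The disc $|\zeta|\le1/2$ maps into $\mathcal R$, and (12) bounds $Q$ on it by an absolute constant. Since $Q(0)=1$, we have $Q=1+O(|\zeta|)$ there. On the same disc,
$$(\ln G)'''=\frac{2nu(1-u)}{(1+u)^3}=O(nr)=O(x).$$
Taylor's theorem gives $\ln G=v\zeta^2+O(x|\zeta|^3)$. Hence, for large $x$,
$$GQ=e^{v\zeta^2}\big(1+O(x^{-1/5})\big)\qquad(|\zeta|\le2\phi_0).$$

The remaining arc has endpoints $\xi_0\pm\mathrm i\phi_0$, where $0\le\xi_0\le-\ln\cos\phi_0\le\phi_0^2$. Replace it by the segment $[-\mathrm i\phi_0,\mathrm i\phi_0]$ and two horizontal segments. On the horizontal segments $\operatorname{Re}\zeta^2\le0$, so they contribute $O(x^{-4/5})$. The vertical segment contributes $\mathrm i\sqrt{\pi/v}\,(1+O(x^{-1/5}))$.

Substituting these estimates into (11) gives
$$g(x)=\frac{E(x)^2}{\sqrt{\pi v}\,M(2\theta_x)}\big(1+O(x^{-1/5})\big),$$
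uniformly in $n$, $m$ and $p$. Since $g(x)$ is real and $x\ge K$, Item 2 follows when $K$ is large enough. ∎
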